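\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Lipschitz ReLU networks approximate Lipschitz functions at the unconstrained rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for any norm on $\R^d$, every $1$-Lipschitz function on a bounded set is within $O((N^2L^2\log N)^{-1/d})$ of a ReLU network of width $N$ and depth $L$ which is itself $1$-Lipschitz. This equals the best known rate for unconstrained networks, and it is optimal if the width is bounded or the depth is at most polynomial in the width. Concave moduli of continuity and convex constraints on the gradient can be preserved exactly as well.
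\end{abstract}

\section{Introduction and main result}

Fix a dimension $d$, a norm $\|\cdot\|$ on $\R^d$ and a nonempty bounded set $K\subset\R^d$. We write $\sigma(t)=t_+=\max\{t,0\}$, and $\cN(N,L)$ denotes the set of functions $\R^d\to\R$ computed by fully connected networks with activation $\sigma$ and at most $L$ hidden layers of at most $N$ neurons each. Throughout,
\[
h=h(N,L):=(N^2L^2\log N)^{-1/d}.
\]

A \emph{modulus} is a continuous, nondecreasing and concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function $f$ \emph{has modulus} $\omega$ if $|f(x)-f(y)|\le\omega(\|x-y\|)$ on its domain. We also fix a compact convex set $P\subset\R^d$ with nonempty interior, put $\rho(z):=\max_{p\in P}p\cdot z$, and call $f$ \emph{$P$-Lipschitz} if $f(x)-f(y)\le\rho(x-y)$ on its domain. For a Lipschitz function on a cube or on $\R^d$, this means that $\nabla f\in P$ almost everywhere. On such domains, the dual unit ball gives the $1$-Lipschitz functions, and its intersection with $[0,\infty)^d$ gives those that are also monotone.

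Unconstrained networks in $\cN(N,L)$ approximate functions with modulus $\omega$ up to an error $O(\omega(h))$. This was proved in \cite{yarotsky} for fixed width and in \cite{shen} in general. For Lipschitz functions and narrow networks with $W$ parameters, the error is $O(W^{-2/d})$, the square of the classical rate $W^{-1/d}$. The gain comes from bit extraction \cite{bmm}, which uses very steep subnetworks. Many applications, however, need a network that obeys a prescribed Lipschitz bound (see, e.g., \cite{arjovsky} for Wasserstein distances and \cite{tsuzuku} for robustness). We ask whether the fast rate survives if the network must have the same Lipschitz constant as the target.

The results known to us keep either the constant or the fast rate. The constant is kept in density theorems (see, e.g., \cite{anil,eckstein,goujon,murari,neumayer}). The closest quantitative result is that of Hong and Kratsios \cite{hong}, who preserve the modulus with respect to the $\ell^1$-norm at the classical rate. Rates under constraints on the weight matrices are studied in \cite{gonzalez,shi}. The fast rate is kept, up to logarithmic factors, in \cite{huang}, where the Lipschitz bound grows with the network, and in \cite{gao}, where it is controlled up to a dimension-dependent factor. Dividing by such a factor creates an error of order one. For the Euclidean norm, a factor already appears in piecewise linear interpolation: on the triangle with vertices $(0,0)$, $(t,0)$, $(t,t)$, the interpolant of the norm has gradient $(1,\sqrt2-1)$ for every $t>0$. The following theorem keeps both the constant and the rate, for every norm and without logarithmic loss.

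\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $d$, $K$, $\|\cdot\|$ and $P$, such that the following holds for all $N,L\ge C$ and every modulus $\omega$.
\begin{itemize}
\item[(i)] If $f:K\to\R$ has modulus $\omega$, then some $\varphi\in\cN(N,L)$ has modulus $\omega$ on all of $\R^d$ and satisfies
\[
\sup_K|f-\varphi|\le C\,\omega\big((N^2L^2\log N)^{-1/d}\big).
\]
\item[(ii)] If $f:K\to\R$ is $P$-Lipschitz, then some $\varphi\in\cN(N,L)$ is $P$-Lipschitz on all of $\R^d$ and satisfies $\sup_K|f-\varphi|\le C(N^2L^2\log N)^{-1/d}$.
\item[(iii)] If $K$ has interior points, then there is $f:K\to\R$ with modulus $\omega$ such that every $\varphi\in\cN(N,L)$ satisfies
\[
\sup_K|f-\varphi|\ge c\,\omega\big((N^2L^2\min\{N,\log(NL)\})^{-1/d}\big).
\]
\end{itemize}
\end{theorem}

Part (iii) is the usual lower bound for unconstrained networks (cf.\ \cite{shen,yarotsky}) and is included for comparison. It matches (i) if $N$ is bounded, and also if $L\le N^q$ for a fixed $q$. In particular, the best worst-case error of $1$-Lipschitz networks with $W$ parameters and a fixed, sufficiently large width is of exact order $W^{-2/d}$. In the remaining regimes, (i) and (iii) differ by at most a logarithmic factor, as do the bounds in \cite{shen} without the constraint. By Kantorovich duality, the $1$-Lipschitz members of $\cN(N,L)$ also determine the Wasserstein-$1$ distance between probability measures on $K$ up to $O(h)$, without ever overestimating it.

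The theorem is about scalar functions, and it constrains the function computed by the network. As in other bit extraction results, the weights are large, so the Lipschitz constant is not certified by a product of matrix norms.

As in \cite{eckstein}, we obtain the exact constant by approximating a smooth function together with its gradient and absorbing the gradient error by a slight contraction. We can only afford a contraction by $1-O(h)$, so gradients must be accurate to $O(h)$. Storing them directly would take $\log(1/h)$ bits per grid cell of side $h$, while the rate allows only a bounded number. The main step is to construct a smooth approximant which needs few high-precision numbers. It rests on an economic cap covering of $P$ in the sense of \cite{barany,ewald}.

\section{Proof of Theorem \ref{thm:main}}

Subsection \ref{sec:reductions} reduces (i) and (ii) to one statement on a large cube. We construct the smooth approximant in Subsection \ref{sec:first}, encode it in Subsection \ref{sec:second} and turn it into a network in Subsection \ref{sec:third}. Subsection \ref{sec:lower} proves (iii). Three lemmas are proved in the appendix. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\mathbb B$ for the closed Euclidean unit ball. The constants $c,C>0$ may change from line to line and never depend on $f$, $\omega$, $N$ or $L$.

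\subsection{Scaling and reductions}\label{sec:reductions}

Parts (i) and (ii) follow from this statement:
\begin{itemize}
\item[$(*)$] Let $0$ be an interior point of $P$ and let $K'\subset\R^d$ be bounded. There is $C_1\ge2$ such that, for all $N,L\ge C_1$ and every $P$-Lipschitz $f:\R^d\to\R$ vanishing outside $K'$, some $P$-Lipschitz $\varphi\in\cN(N,L)$ satisfies $\sup_{\R^d}|f-\varphi|\le C_1h$.
\end{itemize}
Changing $N$ and $L$ by bounded factors changes $h$ by a bounded factor. Hence it is always enough to find a network in $\cN(CN,CL)$.

\paragraph{Part (ii).}
Subtracting an affine function from $f$ and translating $P$, we may assume that $0$ is interior to $P$ and that $f$ vanishes at some point of $K$. Then $|f|\le C$ on $K$ and $\rho(z)\ge c|z|$. So $f$ stays $P$-Lipschitz if we define it to be zero outside a sufficiently large ball. McShane's formula $x\mapsto\inf_y\{f(y)+\rho(x-y)\}$ \cite{mcshane} extends it to $\R^d$, and $(*)$ applies. Adding the affine function back costs two neurons per layer.

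\paragraph{Part (i).}
Let $P$ be the dual unit ball, so that $\rho=\|\cdot\|$. We again assume that $f$ vanishes at some point of $K$. We set $f=0$ at all points whose distance from $K$ exceeds the diameter of $K$, and extend by $\inf_y\{f(y)+\omega(\|x-y\|)\}$. Now $f$ has modulus $\omega$ on $\R^d$ and vanishes outside a bounded set $K'$ which does not depend on $f$ or $\omega$. Put
\[
\varepsilon:=C_1\omega(h),\qquad \lambda:=\sup_{t>0}\frac{(\omega(t)-2\varepsilon)_+}{t}.
\]
The quotient vanishes for $t\le h$ and $\omega(t)/t$ is nonincreasing, so $\lambda\le\omega(h)/h$. If $\lambda=0$, then $|f|\le2\varepsilon$ and we take $\varphi=0$. Let $\lambda>0$. If the supremum is attained, let $t_*$ be a maximizer. Otherwise $\lambda=\inf_{t>0}\omega(t)/t$, and we set $t_*=\infty$. In both cases $\lambda t\le\omega(t)$ for $t\le t_*$. Define
\[
\tilde\omega(t):=\begin{cases}\lambda t,&t\le t_*,\\ \omega(t)-2\varepsilon,&t>t_*.\end{cases}
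\]
The line $\lambda t$ lies above the concave function $\omega-2\varepsilon$, and touches it at $t_*$ if $t_*$ is finite. Thus $\tilde\omega$ is a modulus and $\omega(t)-2\varepsilon\le\tilde\omega(t)\le\lambda t$.

The function $\tilde f(x):=\inf_y\{f(y)+\tilde\omega(\|x-y\|)\}$ has modulus $\tilde\omega$, and $f-2\varepsilon\le\tilde f\le f$. Hence $\hat f:=\operatorname{sign}(\tilde f)(|\tilde f|-2\varepsilon)_+$ has modulus $\tilde\omega$, vanishes outside $K'$ and is within $4\varepsilon$ of $f$. Applying $(*)$ to $\hat f/\lambda$ gives a $\lambda$-Lipschitz network $\varphi$ with $|\varphi-\hat f|\le C_1\lambda h\le\varepsilon$ on $\R^d$. So $|\varphi-f|\le5\varepsilon$, and with $t=\|x-y\|$,
\[
|\varphi(x)-\varphi(y)|\le\min\{\lambda t,\ \tilde\omega(t)+2\varepsilon\}\le\omega(t).
\]
The last step uses the first term for $t\le t_*$ and the second for $t>t_*$.

\paragraph{Passing to a cube.}
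Let $f$ be as in $(*)$ and set $\theta(x):=c(r-|x|_\infty)_+$. We choose $c$ so small that $\pm\theta$ are $P$-Lipschitz, and then $r=r(P,K')$ so large that $|f|\le\theta$. Suppose that a network $\psi$ is $P$-Lipschitz on $[-r,r]^d$ and within $Ch$ of $f$ there. Then $\max\{-\theta,\min\{\psi,\theta\}\}$ is continuous and piecewise affine, has its gradients in $P$, and is within $Ch$ of $f$ on $\R^d$. Computing it adds a constant to the width and the depth.

Finally, we map $[-r,r]^d$ onto $[0,n]^d$ by a dilation and a translation, multiply $f$ by the dilation factor and add a constant. It remains to solve the following problem, for an integer $n\ge c/h$ of our choice.
\begin{itemize}
\item[$(**)$] Given a $P$-Lipschitz $f:\R^d\to[0,Cn]$, find a network in $\cN(CN,CL)$ which, on $[0,n]^d$, is $P$-Lipschitz and within $C$ of $f$.
\end{itemize}
We use the parameters
\[
n=b^\gamma,\qquad R=b^{d+1},
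\]
where $b$ is a sufficiently large power of two and $\gamma\ge d(d+1)$ is an integer. Thus $R$ divides $n$ and $R^d\le n$. In Subsection \ref{sec:third} we fix $\gamma$ in terms of $d$ alone. Until then, the constants $c,C$ may depend on $\gamma$, but not on $b$.

\subsection{First part: a smooth approximant with a local formula}\label{sec:first}

The minimum of the cones $\lceil f(y)\rceil+\rho(x-y)$, $y\in\Z^d$, is $P$-Lipschitz, is within $C$ of $f$, and is described by a bounded number of bits per lattice point. However, its value at $x$ may depend on very distant points $y$. We therefore add a few smooth functions to the minimum which make all distant cones irrelevant.

Lemma \ref{lem:cover} provides $J\le CR^{d-1}$ ellipsoids $B_j=z_j+A_j\mathbb B$ with positive definite $A_j$ and
\begin{equation}\label{eq:ellipsoids}
|A_j^{-1}|\le C,\qquad |A_j|\le CR,\qquad \sum_{j=1}^J\frac1{\det A_j}\le\frac CR,
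\end{equation}
such that for every $u$ with $\rho(u)=R$ there is an index $j$ with
\begin{equation}\label{eq:detour}
\rho(z)+\rho(u-z)\le R+2\qquad\text{for all }z\in B_j.
\end{equation}
Fix a smooth probability density $\chi$ supported in $\mathbb B$ and define
\[
U_j(x):=\int\big[f(x-z_j-A_jw)+\rho(z_j+A_jw)\big]\chi(w)\,dw.
\]
Each $U_j$ is $P$-Lipschitz, and $U_j\ge f$ because $f(x)\le f(x-z)+\rho(z)$. Up to a constant, $t\mapsto U_j(A_jt)$ is the convolution of $\chi$ with a $CR$-Lipschitz function. So $U_j$ is smooth and
\begin{equation}\label{eq:derivatives}
\big|\partial_t^\alpha\,[U_j(A_jt)]\big|\le C_\alpha R\qquad\text{for every multi-index }\alpha\ne0.
\end{equation}
In particular, $\nabla U_j$ is $CR$-Lipschitz by \eqref{eq:ellipsoids}.

We claim that
\begin{equation}\label{eq:far}
\min_jU_j(x)\le f(y)+\rho(x-y)+2\qquad\text{whenever }\rho(x-y)\ge R.
\end{equation}
To see this, put $u:=R(x-y)/\rho(x-y)$ and choose $j$ as in \eqref{eq:detour}. Since $\rho(x-u-y)=\rho(x-y)-R$, every $z\in B_j$ satisfies
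\[
f(x-z)+\rho(z)\le f(x-u)+\rho(u-z)+\rho(z)\le f(y)+\rho(x-y)+2.
\]
Integrating gives \eqref{eq:far}.

Next we smooth the cones, using the smoothed minimum $\smin$ of Lemma \ref{lem:smin}. Fix an integer $\kappa$ with $|z|_\infty\le\kappa\rho(z)$ for all $z$, and let $\Pi:=P\cap R^{-1}\Z^d$. This set has at most $CR^d$ elements. Every $p\in P$ is within $C/R$ of $\Pi$, because for a suitable $C$ the ball of radius $\sqrt d/R$ around $(1-C/R)p$ lies in $P$. Hence there is an integer constant $C_2$ for which $\nu(z):=C_2-\smin\big((-p\cdot z)_{p\in\Pi}\big)$ satisfies
\begin{equation}\label{eq:nu}
\rho(z)+3\le\nu(z)\le\rho(z)+C\qquad\text{for }|z|_\infty\le(\kappa+1)R.
\end{equation}
By Lemma \ref{lem:smin}(d), $\nabla\nu$ takes values in $P$ and is $CR^d$-Lipschitz. For $y\in\Z^d$ we set $V_y(x):=\lceil f(y)\rceil+\nu(x-y)$.

Divide $[0,n]^d$ into $T:=(n/R)^d$ closed cubes of side $R$, called blocks. For a block $Q$, let $Y_Q$ be the set of integer points at $\ell^\infty$-distance at most $\kappa R$ from $Q$, and define
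\begin{equation}\label{eq:F}
F(x):=\smin\big((U_j(x))_{j\le J},\,(V_y(x))_{y\in Y_Q}\big)\qquad\text{for }x\in Q.
\end{equation}
The definitions agree where blocks meet. Indeed, if $y\in Y_Q$ and $\rho(x-y)\ge R$, then $V_y(x)\ge\min_jU_j(x)+1$ by \eqref{eq:far} and \eqref{eq:nu}. Such entries can be deleted by Lemma \ref{lem:smin}(b). The remaining $y$ are all the integer points with $\rho(x-y)<R$, and this set does not depend on $Q$.

Every entry in \eqref{eq:F} is at least $f(x)$, and $V_y(x)\le f(x)+C$ for an integer point $y$ nearest to $x$. There are at most $CR^d\le Cn$ entries. Lemma \ref{lem:smin}(a) and (d) now show that on every block
\begin{equation}\label{eq:Fprops}
f\le F\le f+C,\qquad \nabla F\in P,\qquad \nabla F\text{ is $Cn$-Lipschitz}.
\end{equation}

\subsection{Second part: a bounded number of bits per cell}\label{sec:second}

To each block $Q$ we assign a string of at most $CR^d$ bits, called its record, from which $F$ can be evaluated on $Q$ up to an error $Cn^{-3}$.

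\paragraph{The records.}
Enumerate the discrete cube $Y_Q$ along a fixed path of lattice neighbors. We store $\lceil f(y)\rceil$ for the first point and the successive differences for the others. The differences are bounded integers, so this takes $C\log n+CR^d$ bits.

For the functions $U_j$ we store Taylor polynomials. Call $(j,i)\in\{1,\dots,J\}\times\Z^d$ a \emph{key} of $Q$ if
\begin{equation}\label{eq:key}
|i-bA_j^{-1}x|_\infty\le2
\end{equation}
for some $x\in Q$. For fixed $j$, the sets $b^{-1}A_j(i+[0,1)^d)$ belonging to the keys are disjoint, have volume $b^{-d}\det A_j$, and lie within distance $CR$ of $Q$. By \eqref{eq:ellipsoids}, the total number of keys is at most
\[
\sum_{j=1}^J\frac{CR^db^d}{\det A_j}\le\frac{CR^db^d}{R}=\frac{CR^d}{b}.
\]
Put $k:=3\gamma+d+1$. For a key $(j,i)$, take the Taylor polynomial of degree $k-1$ of $t\mapsto U_j(A_jt)$ at $i/b$ and substitute $t=A_j^{-1}x$. By \eqref{eq:derivatives}, the result is within $CRb^{-k}=Cn^{-3}$ of $U_j(x)$ whenever \eqref{eq:key} holds. Its coefficients as a polynomial in $x$ are bounded by $Cn^k$, since $|U_j|\le Cn$, $|i/b|\le Cn$ and $|A_j^{-1}|\le C$. Rounding them to multiples of $n^{-k-3}$ changes the values on $[0,n]^d$ by at most $Cn^{-3}$. So a key and its polynomial can be stored in $C\log n$ bits.

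We pad with dummy keys and zeros so that all records have the same format and their length $s$ is a power of two. Since $\log n=\gamma\log b\le\gamma b$, we obtain
\begin{equation}\label{eq:bits}
s\le CR^d,\qquad Ts\le C_3n^d
\end{equation}
for a constant $C_3\ge1$.

\paragraph{Decoding.}
A \emph{threshold circuit} is a feedforward circuit with Boolean inputs whose gates test whether an integer affine combination of their inputs is nonnegative. Its outputs are gates, and its size is the number of inputs and gates. We use the following known fact (see \cite{hesse} and the references there): the sum and the product of $\ell$ integers with $\ell$ bits, as well as the comparison and the integer quotient of two such integers, are computed by threshold circuits of depth $O(1)$ and size $\ell^{O(1)}$, with absolute constants.

Let $z\in\{0,\dots,n^3\}^d$ and $x=z/n^2$. Integer division gives the number $a(z)\in\{0,\dots,T-1\}$ of a block $Q$ containing $x$, where the last block is used in any coordinate equal to $n$. From $z$ and the record of $Q$ we evaluate $F(x)$ in fixed-point arithmetic as follows.
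\begin{enumerate}
\item For every $j$, compute $i_j:=\lfloor bM_jx\rfloor$, where the hard-wired matrix $M_j$ is $A_j^{-1}$ rounded to multiples of $n^{-3}$. For large $b$, the pair $(j,i_j)$ satisfies \eqref{eq:key} at $x$.
\item Evaluate all stored polynomials at $x$. For every $j$, multiply each value by the indicator that its key is $(j,i_j)$, and sum. This gives $U_j(x)$ up to $Cn^{-3}$.
\item For all $y\in Y_Q$ and $p\in\Pi$, compute $p\cdot(x-y)$, and recover $\lceil f(y)\rceil$ as a partial sum.
\item Evaluate $\smin$, first for all $\nu(x-y)$ and then in \eqref{eq:F}, by the formula in Lemma \ref{lem:smin}(c). Quotients are rounded to multiples of $n^{-4}$, and minima are found by comparing all pairs.
\end{enumerate}
Each list in step 4 has at most $Cn$ entries, so the rounding contributes an error of at most $Cn^{-3}$. Errors in the entries are not amplified, by Lemma \ref{lem:smin}(a). After a final rounding, and since $F\ge0$, we obtain an integer $G(z)\ge0$ with
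\begin{equation}\label{eq:G}
\big|n^{-3}G(z)-F(z/n^2)\big|\le Cn^{-3}.
\end{equation}

This procedure consists of a bounded number of parallel rounds of the operations listed above. The number of rounds does not depend on $\gamma$, because a monomial of any degree is a single iterated product. Each round has at most $(CR^d)^{O(1)}$ operations, each on at most $CR^d$ numbers with at most $C\log n$ bits. Only the constants $C$ depend on $\gamma$. Hence there are integers $D$ and $q$, \emph{depending only on $d$}, such that for all large $b$ the maps
\[
z\mapsto a(z),\qquad (z,\text{record of block }a(z))\mapsto G(z)
\]
are computed by threshold circuits of depth at most $D$ and size at most $S:=b^q$.

\subsection{Third part: the network}\label{sec:third}

Fix $\gamma:=\max\{d(d+1),\,3q(D+4)\}$. We may assume that $N\ge4$ and $L$ are powers of two. Let $b$ be the largest power of two such that $n=b^\gamma$ satisfies
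\[
C_3n^d\le\tfrac14N^2L^2\log_2N.
\]
Then $n\ge c/h$. If there is no such $b$, or if it is not large enough for the previous subsections, then $NL$ is bounded and $(*)$ holds with $\varphi=0$. Otherwise, $n\le(NL)^3$ gives $S^{D+4}\le b^{\gamma/3}\le NL$ and $n^3\le(NL)^9$. Together with \eqref{eq:bits}, these are the assumptions of Lemma \ref{lem:network} with $m=n^3$.

The lemma yields $\psi\in\cN(CN,CL)$ which, on $[0,n]^d$, is the piecewise linear interpolant of the values $n^{-3}G(z)$ at the points $z/n^2$. Consider one simplex of the triangulation. It lies in a single block, has diameter at most $Cn^{-2}$, and has an edge of length $n^{-2}$ in every coordinate direction. On the simplex, $\partial_i\psi$ is the difference quotient of $\psi$ along the edge in direction $i$. By \eqref{eq:G}, this is within $C/n$ of the difference quotient of $F$. By \eqref{eq:Fprops}, the latter is within $C/n$ of $\partial_iF(x)$ for every $x$ in the simplex. Since $0$ is interior to $P$, it follows that
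\[
\nabla\psi\in P+\frac Cn\mathbb B\subset\Big(1+\frac{C_4}n\Big)P\qquad\text{almost everywhere on }[0,n]^d.
\]
The same two estimates give $|\psi-f|\le C$, and hence $|\psi|\le Cn$, on $[0,n]^d$. Therefore $(1+C_4/n)^{-1}\psi$ is $P$-Lipschitz and within $C$ of $f$ on this cube. This solves $(**)$ and proves (i) and (ii).

\subsection{The lower bound}\label{sec:lower}

By \cite{bhlm}, a thresholded ReLU architecture with $W$ parameters, $L$ layers and $U$ neurons has VC-dimension $O(WL\log W)$ and also $O(WU)$. For $\cN(N,L)$, the VC-dimension is thus at most $V:=CN^2L^2\min\{N,\log(NL)\}$. If $K$ has interior points, it contains more than $V$ points with mutual distances at least $t:=cV^{-1/d}$. Every assignment of the values $0$ and $\omega(t)$ to these points extends to a function with modulus $\omega$. If each of these functions had an approximant with error less than $\omega(t)/2$, the points would be shattered. Since $\omega(t)\ge c\,\omega\big((N^2L^2\min\{N,\log(NL)\})^{-1/d}\big)$ by concavity, (iii) follows. \qed

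\appendix

\section{Ellipsoids and almost shortest paths}

The following lemma uses the packing argument behind economic cap coverings \cite{barany,ewald}; see \cite{arya} for a version with caps of fixed width.

\begin{lemma}\label{lem:cover}
Let $0$ be an interior point of $P$ and let $R\ge2$. There are $J\le CR^{d-1}$ ellipsoids $B_j=z_j+A_j\mathbb B$, with $A_j$ positive definite, which satisfy \eqref{eq:ellipsoids} and such that every $u$ with $\rho(u)=R$ satisfies \eqref{eq:detour} for some $j$. The constants depend only on $P$.
\end{lemma}

\begin{proof}
For $\rho(u)=R$, define $\delta_u(p):=R-p\cdot u$ and the cap $P_u:=\{p\in P:\delta_u(p)\le1\}$. We have $0\le\delta_u\le CR$ on $P$, and $\delta_u(p_0)=0$ for some $p_0\in P$. For every $p\in P$,
\begin{equation}\label{eq:pull}
p_0+\frac{p-p_0}{1+\delta_u(p)}\in P_u.
\end{equation}
In particular, $P_u$ contains a copy of $P$ scaled by $c/R$. By John's theorem \cite{john}, there are a point $p_u$ and an ellipsoid $E_u$ centered at the origin with
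\[
p_u+E_u\subset P_u\subset p_u+dE_u.
\]
Thus $\vol E_u\ge cR^{-d}$ and $P_u-P_u\subset2dE_u$. Writing $p-o=(p-p_0)+(p_0-o)$ and using \eqref{eq:pull}, we get
\begin{equation}\label{eq:growth}
p-o\in4d\,(1+\delta_u(p))\,E_u\qquad\text{for all }p\in P,\ o\in P_u.
\end{equation}
Put $|z|_u:=\max_{e\in E_u}e\cdot z$. Since $p\cdot(u+z)=R-\delta_u(p)+o\cdot z+(p-o)\cdot z$, maximizing over $p\in P$ and using \eqref{eq:growth} gives
\begin{equation}\label{eq:flat}
\rho(u+z)\le R+o\cdot z+1\qquad\text{if }o\in P_u\text{ and }|z|_u\le\frac1{4d}.
\end{equation}

Choose a maximal family $u_1,\dots,u_J$ for which the sets $p_{u_j}+\frac12E_{u_j}$ are pairwise disjoint. These sets lie in $P$ and avoid the interior of $(1-1/R)P$, so their total volume is at most $(d/R)\vol P$. Hence $\sum_j\vol E_{u_j}\le C/R$ and $J\le CR^{d-1}$. Define
\[
B_j:=\Big\{\frac{u_j+\zeta}{32d}\;:\;|\zeta|_{u_j}\le\frac1{4d}\Big\}.
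\]
If $E_{u_j}=H_j\mathbb B$ with $H_j$ positive definite, then $|\zeta|_{u_j}=|H_j\zeta|$ and $A_j=(128d^2H_j)^{-1}$. This gives the third bound in \eqref{eq:ellipsoids}, and the first one follows because $P$ is bounded.

Now let $\rho(u)=R$. By maximality, there are $j$ and a point $o$ which lies in both $p_u+\frac12E_u$ and $p_{u_j}+\frac12E_{u_j}$. In particular, $o\in P_u\cap P_{u_j}$. For $e\in E_u$, both points $o\pm e/2$ lie in $P$, so $\delta_{u_j}$ is nonnegative at both. Since $\delta_{u_j}$ is affine and $\delta_{u_j}(o)\le1$, we obtain
\[
|e\cdot u_j|\le2\qquad\text{and}\qquad\delta_{u_j}(o+e/2)\le2.
\]
The first inequality says that $|u_j|_u\le2$. The second one and \eqref{eq:growth}, applied to $u_j$, give $E_u\subset24d\,E_{u_j}$. Therefore every $z=(u_j+\zeta)/(32d)\in B_j$ satisfies $|z|_u\le(2+6)/(32d)=1/(4d)$. Applying \eqref{eq:flat} to $u$ and to $u_j$, and using $R\le o\cdot u_j+1$, we find
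\[
\rho(u-z)\le R-o\cdot z+1,\qquad
\rho(z)\le\frac{R+o\cdot\zeta+1}{32d}\le o\cdot z+1.
\]
The sum of these inequalities is \eqref{eq:detour}. For $u=u_j$ it shows that $\rho\le R+2$ on $B_j$, which gives $|A_j|\le CR$.
\end{proof}

\section{A smoothed minimum}

Let $\Delta\subset\R^M$ be the probability simplex, and for $a\in\R^M$ put
\[
\smin(a):=\min_{\mu\in\Delta}\Big(\mu\cdot a+\tfrac12|\mu|^2\Big).
\]
This is the quadratic smoothing of \cite{nesterov}; see also \cite{martins}. We recall its properties.

\begin{lemma}\label{lem:smin}
\begin{itemize}
\item[(a)] We have $\min a\le\smin(a)\le\min a+\frac12$ and $|\smin(a)-\smin(a')|\le|a-a'|_\infty$.
\item[(b)] Deleting entries with $a_k\ge\min a+1$ does not change $\smin(a)$.
\item[(c)] With $I_i:=\{k:a_k\le a_i\}$,
\[
\smin(a)=\tau-\frac12\sum_k(\tau-a_k)_+^2,\qquad\text{where }\tau=\min_i\frac{1+\sum_{k\in I_i}a_k}{\#I_i}.
\]
\item[(d)] Let $g_1,\dots,g_M:\R^d\to\R$ have $H$-Lipschitz gradients with values in a compact convex set $P'$. Then the gradient of $\smin(g_1,\dots,g_M)$ takes values in $P'$ and is $(H+CM)$-Lipschitz, where $C$ depends only on $P'$.
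\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the definition. The minimizer $\mu(a)$ is the Euclidean projection of $-a$ onto $\Delta$. So $\mu_k(a)=(\tau-a_k)_+$, where $\tau$ is the unique solution of $\sum_k(\tau-a_k)_+=1$, and substitution gives the first formula in (c). For every index set $I$ we have $\sum_{k\in I}(\tau-a_k)\le1$. Equality holds for $I=\{k:a_k<\tau\}$, which is one of the sets $I_i$. This gives the formula for $\tau$. Part (b) follows because $\tau\le\min a+1$.

Finally, $\smin(a)=\frac12\dist(-a,\Delta)^2-\frac12|a|^2$, so $\nabla\smin=\mu$, and this map is $1$-Lipschitz. The gradient in (d) is therefore $\sum_k\mu_k(g(x))\nabla g_k(x)\in P'$. Its Lipschitz bound follows from $|\mu(g(x))-\mu(g(x'))|_1\le\sqrt M\,|g(x)-g(x')|\le CM|x-x'|$.
\end{proof}

\section{Tables, circuits and exact interpolation}

The Kuhn triangulation of $\R^d$ consists of the integer translates of the simplices $\{1\ge x_{\pi(1)}\ge\dots\ge x_{\pi(d)}\ge0\}$, where $\pi$ is a permutation. The piecewise linear interpolant of values $G(z)$ at the integer points is $\sum_zG(z)\Lambda(x-z)$, where
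\[
\Lambda(x):=\big(1-\max\{0,x_1,\dots,x_d\}+\min\{0,x_1,\dots,x_d\}\big)_+\le(1-|x|_\infty)_+.
\]
The next lemma combines bit extraction \cite{bhlm,bmm,shen} with the splitting of this sum into sublattices from \cite{yarotsky}. We give the details because we need to read a whole record at the cost of reading one bit.

\begin{lemma}\label{lem:network}
Let $N\ge4$, $L$ and $s$ be powers of two, and let $D$, $m$, $T$ and $S\ge2$ be positive integers with
\[
Ts\le\tfrac14N^2L^2\log_2N,\qquad S^{D+4}\le NL,\qquad m\le(NL)^9.
\]
Let $r_0,\dots,r_{T-1}\in\{0,1\}^s$. Suppose that two threshold circuits of depth at most $D$ and size at most $S$ compute, in binary, an address $a(z)\in\{0,\dots,T-1\}$ from $z\in\{0,\dots,m\}^d$ and an integer $G(z)\ge0$ from $(z,r_{a(z)})$. Then some network in $\cN(CN,CL)$ equals the piecewise linear interpolant of $G$ on $[0,m]^d$, where $C$ depends only on $d$ and $D$.
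\end{lemma}

\begin{proof}
Real numbers are carried through layers by $t=\sigma(t)-\sigma(-t)$. The function $\sigma(t+1)-\sigma(t)$ takes values in $[0,1]$ and equals $\mathbf 1\{t\ge0\}$ on the integers. We use it for all threshold gates and all comparisons of integers. Let $\beta$ be the largest power of two with $2^\beta\le\sqrt N$. Then $4\beta>\log_2N$, so
\[
T\le N^2L^2\beta/s,\qquad\log_2(m+1)\le CL\beta.
\]
We distinguish the \emph{wide case} $S^2\le N$ from the \emph{narrow case} $S^2>N$, in which $L\ge S^{D+2}$. Note that $s\le S$.

\emph{Step 1: digits.} For an integer $0\le X<2^{\ell\beta}$, the comparisons of $X$ with $k2^{(\ell-1)\beta}$, $1\le k<2^\beta$, determine its leading $\beta$ bits. Each of these bits is a linear combination of the results. Subtracting their contribution from $X$ and repeating, we obtain all bits of $X$, in groups of $\beta$, with width $C2^\beta$ and depth $C\ell$. With $1$ in place of $\beta$, the width is constant.

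\emph{Step 2: circuits.} In the wide case, we extract the bits of $z$ by Step 1 and implement each circuit layer by layer. This needs width $C(2^\beta+S)\le CN$ and depth $CL$, provided that the record is supplied as $s$ separate bits.

In the narrow case, the coordinates of $z$ and the record are held as $d+1$ integers with at most $S$ bits each. We unfold the circuit below each output gate into a tree with at most $2S^D$ nodes. We evaluate the tree depth first, with one running sum for each level. At a leaf, the required input bit is extracted anew with constant width and depth $CS$. The at most $S$ output bits are thus produced one after another, with constant width and total depth $CS^{D+2}\le CL$.

\emph{Step 3: reading a record.} Put $w:=s$ in the wide case and $w:=1$ in the narrow case. Then $w\le\sqrt N$ and $s/w\le L$. Split the binary digits of an address into four groups, which represent nonnegative integers
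\[
a_1<N,\qquad a_2<N/w,\qquad a_3<L,\qquad a_4<L\beta w/s.
\]
This is possible because the four bounds are powers of two with product at least $T$. Each of the four integers is a linear combination of output bits of the first circuit.

Cut every record into $w$ fields of $s/w$ bits. For fixed $(a_1,a_2,a_3)$ and $i\le w$, concatenate the $i$-th fields over all values of $a_4$, using zeros for unused addresses. This gives an integer $X_i(a_1,a_2,a_3)<2^{L\beta}$. The network now runs through rounds $l=0,\dots,L-1$. In round $l$ it adds
\[
\sum_{k<N/w}\sigma\Big(\sum_{k'<N}X_i(k',k,l)\,\mathbf 1\{a_1=k'\}-2^{L\beta}\big(2-\mathbf 1\{a_2=k\}-\mathbf 1\{a_3=l\}\big)\Big)
\]
to the $i$-th of $w$ running sums. The indicators are shared, and there are $N$ pairs $(i,k)$, so a round has width $CN$ and constant depth. After the last round, the sums equal $X_i(a_1,a_2,a_3)$.

We apply Step 1 to these $w$ integers in parallel. When a bit $g$ appears which belongs to the field with index $k$ and has place value $2^e$ in that field, we add $2^e\sigma(g+\mathbf 1\{a_4=k\}-1)$ to a new running sum for its integer. With width $Cw2^\beta\le CN$ and depth $CL$, this produces the $w$ fields of $r_{a(z)}$. In both cases this is the format required in Step 2. So a network of width $CN$ and depth $CL$ produces the binary digits $g_e(z)$ of $G(z)$ for all $z\in\{0,\dots,m\}^d$. For arbitrary real inputs, the corresponding values still lie in $[0,1]$.

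\emph{Step 4: interpolation.} The zigzag map of $[0,1]$ onto itself with $2^\beta$ linear pieces has width $C2^\beta$, and its $\ell$-fold composition has $2^{\ell\beta}$ pieces. Hence $t\mapsto\dist(t,4\Z)$ is computed exactly on $[-4,m+4]$ with width $CN$ and depth $CL$. For $v\in\{0,1,2,3\}^d$ and $x\in[0,m]^d$, define
\begin{align*}
\xi_v(x)&:=\big(\dist(x_i-v_i+1,4\Z)-1\big)_{i\le d},\\
\Lambda_v(x)&:=\min\Big\{\Lambda(\xi_v(x)),\ \big(1-\max_i\dist(x_i-v_i,4\Z)\big)_+\Big\}.
\end{align*}
If $|x-z|_\infty<1$ for some $z\in v+4\Z^d$, then $z$ is unique and belongs to $\{0,\dots,m\}^d$. In that case $x-\xi_v(x)=z$ and $\Lambda_v(x)=\Lambda(x-z)$. If there is no such $z$, then $\Lambda_v(x)=0$.

We have $\sigma(t+g-1)=tg$ if $t\in[0,1]$ and $g\in\{0,1\}$, and also if $t=0$ and $g\in[0,1]$. Consequently,
\[
\sum_v\sum_e2^e\,\sigma\big(\Lambda_v(x)+g_e(x-\xi_v(x))-1\big)=\sum_zG(z)\Lambda(x-z)
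\]
for every $x\in[0,m]^d$. The left side uses $4^d$ parallel copies of the network from Step 3, and each term is added to a running sum as soon as $g_e$ is available. It therefore belongs to $\cN(CN,CL)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{anil} C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz function approximation. In \emph{ICML}, 2019.

\bibitem{arjovsky} M.~Arjovsky, S.~Chintala, and L.~Bottou. Wasserstein generative adversarial networks. In \emph{ICML}, 2017.

\bibitem{arya} S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. On the combinatorial complexity of approximating polytopes. \emph{Discrete Comput. Geom.}, 58, 2017.

\bibitem{barany} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 1988.

\bibitem{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

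\bibitem{bmm} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.

\bibitem{eckstein} S.~Eckstein. Lipschitz neural networks are dense in the set of all Lipschitz functions. arXiv preprint, 2020.

\bibitem{ewald} G.~Ewald, D.~G. Larman, and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17, 1970.

\bibitem{gao} Y.~Gao, J.~Huang, Y.~Jiao, and S.~Zheng. Convergence of continuous normalizing flows for learning probability distributions. arXiv:2404.00551, 2024.

\bibitem{gonzalez} A.~Gonz\'alez-Sanz, L.~Kunkel, and S.~Langer. Approximation and estimation with Lipschitz-constrained GroupSort2 networks. arXiv:2611.39763, 2026.

\bibitem{goujon} A.~Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

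\bibitem{hesse} W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. System Sci.}, 65, 2002.

\bibitem{hong} R.~Hong and A.~Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.

\bibitem{huang} J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang, and Y.~Yang. An error analysis of generative adversarial networks for learning distributions. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.

\bibitem{martins} A.~F.~T. Martins and R.~F. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. In \emph{ICML}, 2016.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.

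\bibitem{murari} D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

\bibitem{nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.

\bibitem{neumayer} S.~Neumayer, A.~Goujon, P.~Bohra, and M.~Unser. Approximation of Lipschitz functions using deep spline neural networks. \emph{SIAM J. Math. Data Sci.}, 5, 2023.

\bibitem{shen} Z.~Shen, H.~Yang, and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157, 2022.

\bibitem{shi} J.~Shi, Z.~Chen, J.~Huang, and H.~Wang. Optimal deep nonparametric regression with uniformly bounded Lipschitz constants. arXiv:2611.23979, 2026.

\bibitem{tsuzuku} Y.~Tsuzuku, I.~Sato, and M.~Sugiyama. Lipschitz-margin training: scalable certification of perturbation invariance for deep neural networks. In \emph{NeurIPS}, 2018.

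\bibitem{yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{COLT}, 2018.

\end{thebibliography}

\end{document}
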